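\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pri}{\mathcal{P}}
\newcommand{\id}{\operatorname{Id}}
\DeclareMathOperator{\Tan}{Tan}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{\bfseries Exact Learning from Partial Self-supervision:\\
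A Sharp Coverage Condition, Nearly Parametric Rates\\ and a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Partial self-supervision trains a reconstruction method from an undersampled measurement and a second, fixed and incomplete measurement of the same signal. Walder et al.\ showed that this recovers the conditional expectation if a finite group preserves both the signal distribution and the input sampling, and the transformed supervision masks form a tight frame. We replace these hypotheses by a condition that is necessary and sufficient, for every compact group and arbitrary linear input and supervision operators. For bounded signals with Gaussian or Poisson noise we obtain a dichotomy. If the condition holds, a self-supervised risk equals the supervised risk up to a constant, and the conditional expectation is learned from $n$ samples with excess risk $n^{-1+o(1)}$, the exponent of supervised learning. If it fails, the worst-case excess risk of every method stays bounded away from zero. For unknown noise we give a least-squares identity that contains the theorem of Walder et al. Finally, we determine exactly how much supervision a generic input operator needs under a free abelian group action. For shift-invariant signals of length $N$ and $m$ input measurements, about $\sqrt{Nm}$ measurements per training sample are necessary and sufficient.
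\end{abstract}

\section{Introduction}

We consider the recovery of a random signal $X\in\R^N$ from undersampled and noisy data
\begin{equation}
Y_I=A_IX+\epsilon_I\in\R^m .
\end{equation}
The quantity of interest is $AX$ for a given matrix $A\in\R^{M\times N}$, and its best estimate in mean square is $\E[AX\mid Y_I]$. In computed tomography (CT), $A$ may be the full Radon transform and $A_I$ a selection of its rows. The choice $A=\id$ asks for the image itself, including its null-space component. Our question is when this estimate can be learned although neither $X$ nor $AX$ is ever observed.

\paragraph{Self-supervised reconstruction:}
Independent noisy targets can replace clean ones \cite{N2N}, and measurement splitting can replace complete targets when the sampling pattern varies \cite{Daras,Millard}; see \cite{Survey} for a survey. For a single operator, equivariant imaging \cite{EI} uses invariance of the signal distribution under a group. The sensing theorems of \cite{Sensing} give conditions for identifying low-dimensional signal models, and show by characteristic functions that finitely many incomplete operators cannot identify a general distribution. Equivariant splitting \cite[Theorem~1]{ES} gives a sufficient rank condition for learning the conditional expectation given a part of the measurement. Moments of invariant distributions, with and without projections, are studied in orbit recovery \cite{Balanov,Bandeira}.

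\paragraph{Partial self-supervision:}
Walder, Haltmeier, Neumann, Gruber and Hwang \cite{ELIPPS} consider training pairs
\begin{equation}
Y=(Y_I,Y_S),\qquad Y_S=A_SX+\epsilon_S\in\R^s ,
\end{equation}
where $A_I=P_IA$ and $A_S=P_SA$ for fixed coordinate masks $P_I,P_S$. Their main theorem assumes conditionally centered supervision noise and a finite group $\T$ of linear maps on $\R^M$ with
\begin{equation}\label{eq:old}
(TY_I,TAX)\stackrel{d}{=}(Y_I,AX)\quad(T\in\T),
\qquad
\sum_{T\in\T}T^\top P_ST=c\,\id,\quad c>0 .
\end{equation}
It concludes that $\E[AX\mid Y_I]$ minimizes $\E\|P_Sg(Y_I)-Y_S\|^2$ among equivariant $g$. A stability theorem in the same paper relaxes the second requirement in \eqref{eq:old}, but keeps the first. For nondegenerate noise, the first forces the group to preserve the input sampling. A limited-angle scan has very few such symmetries and a generic operator has none, however symmetric the signals are. Continuous groups and the null space of $A$ are left open in \cite{ELIPPS}. Moreover, the theorems of \cite{ES,ELIPPS} concern particular losses. They do not decide whether another method could succeed when their hypotheses fail.

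\paragraph{Main contributions:}
We characterize exact learning assuming invariance of the signal distribution only. The group and the two operators determine a subspace $\Lambda\subseteq\R^N$, and the condition is that the rows of $A$ lie in $\Lambda$.

In detail: (i) For every compact group, this condition is equivalent to identifiability of $\E[AX\mid Y_I]$, to the existence of an exact self-supervised risk, and to learnability at rate $n^{-1+o(1)}$ (Theorem~\ref{thm:main}). Ground-truth images would not improve the exponent (Proposition~\ref{prop:lower}). (ii) For finite groups, $\Lambda$ has a closed form, which shows that no method learns more than splitting does, apart from components that vanish by symmetry (Theorem~\ref{thm:finite}). Continuous groups allow strictly more (Proposition~\ref{prop:lie}, Section~\ref{sec:derivative}). (iii) For unknown noise, a least-squares identity extends the theorem of \cite{ELIPPS} to non-invariant sampling, and for masks with $I\subseteq S$ it applies whenever exact learning is possible at all (Theorem~\ref{thm:views}, Corollary~\ref{cor:masks}). (iv) We compute the least number of supervision measurements for generic input operators (Theorem~\ref{thm:min}, Corollary~\ref{cor:sqrt}).

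\section{Exact Self-Supervised Learning}

Throughout, $A$, $A_I$ and $A_S$ are arbitrary real matrices with $N$ columns and $M$, $m\ge1$ and $s\ge0$ rows. Stacking $A_I$ and $A_S$ gives the matrix $B$. We write $U$ and $W$ for the row spaces of $A_I$ and $B$, so that $U\subseteq W\subseteq\R^N$.

\subsection{Preliminaries}

\begin{condition}\label{cond:main}
The model satisfies the following.
\begin{enumerate}[label=(A\arabic*)]
\item $\T$ is a closed subgroup of $O(N)$, with Haar probability measure $dT$.
\item $\X\subseteq\R^N$ is compact, $\T$-invariant and has nonempty interior.
\item The law $\mu$ of $X$ is an unknown element of the set $\Pri$ of $\T$-invariant probability measures on $\X$.
\item Given $X=x$, the entries $Y_j$ of $Y$ are independent with means $(Bx)_j$. Each is either Gaussian with known fixed positive variance, or Poisson with $(Bx)_j>0$ for all $x\in\X$.
\end{enumerate}
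\end{condition}

Orthogonality is no restriction, since every compact matrix group is orthogonal in suitable coordinates. The letter $C$ denotes constants that may change from line to line. They may depend on $\T$, $\X$, the matrices and the noise variances, but never on $\mu$, the sample size or the degree of a polynomial.

\begin{definition}[Tangential coverage]\label{def:cover}
Let $Z=\bigcup_{T\in\T}TW$. For $\xi\in U$, let
\[
\Tan_\xi Z=\{a\in\R^N:\ \partial_aq(\xi)=0\text{ for every polynomial $q$ that vanishes on }Z\}
\]
be the Zariski tangent space. Let $\T_\xi=\{T\in\T:T\xi=\xi\}$, and write $\Fix(H)$ for the space of vectors fixed by a subgroup $H$. Put
\[
\Lambda=\bigcap_{\xi\in U}\bigl(\Tan_\xi Z+\Fix(\T_\xi)^\perp\bigr).
\]
We say that \emph{tangential coverage} holds if every row of $A$ lies in $\Lambda$.
\end{definition}

To interpret this, note that the data and the invariance reveal the characteristic function of $X$ on $Z$, as in \cite{Sensing}. The conditional expectation given $Y_I$ needs only its first derivatives at the points of $U$.

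\begin{lemma}[Description by invariant polynomials]\label{lem:poly}
A vector $a$ lies in $\Lambda$ if and only if $\partial_ap$ vanishes on $U$ for every $\T$-invariant real polynomial $p$ that vanishes on $W$.
\end{lemma}

\begin{proof}
Fix $\xi\in U$ and let $D$ be the linear space of the gradients $\nabla p(\xi)$ of such polynomials. It suffices to show $D=(\Tan_\xi Z)^\perp\cap\Fix(\T_\xi)$. Each such $p$ vanishes on $Z$ and satisfies $\nabla p(T\xi)=T\nabla p(\xi)$, which gives the inclusion from left to right.

Conversely, let $b$ lie in the right-hand side. Then $b=\nabla q(\xi)$ for a polynomial $q$ that vanishes on $Z$. Let $\chi_k(x)=c_k(1+\|\xi\|^2+\langle x,\xi\rangle)^k$, with $c_k$ chosen so that $\chi_k(T\xi)\,dT$ is a probability measure. The polynomial $p_k(x)=\int\chi_k(Tx)q(Tx)\,dT$ is invariant and vanishes on $W$. Since $q(T\xi)=0$,
\[
\nabla p_k(\xi)=\int T^\top\nabla q(T\xi)\,\chi_k(T\xi)\,dT .
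\]
The function $\langle T\xi,\xi\rangle$ is maximal exactly on $\T_\xi$, so these measures concentrate near $\T_\xi$ as $k\to\infty$. On $\T_\xi$ the continuous integrand $T^\top\nabla q(T\xi)$ equals $b$. Hence $\nabla p_k(\xi)\to b$, and $b\in D$ because $D$ is closed.
\end{proof}

The rate in the main theorem rests on a quantitative form of Lemma~\ref{lem:poly} whose constant is only exponential in the degree. We use two classical results.
\begin{enumerate}[label=(F\arabic*)]
\item (Sadullaev \cite{Sadullaev}; see also \cite[Section~7]{BLPW}.) Let $V\subseteq\mathbb C^N$ be an irreducible algebraic variety, and let $E\subseteq V$ be compact and not pluripolar in $V$. For every compact $E'\subseteq V$ there is $C$ with $\sup_{E'}|p|\le C^{\deg p}\sup_E|p|$ for all polynomials $p$.
\item (See \cite{GR}.) The holomorphic functions on an algebraic set $V\subseteq\mathbb C^N$ form a Fr\'echet space under locally uniform convergence, and by Cartan's Theorem~B each has an entire extension. By the open mapping theorem there are thus a compact $E'\subseteq V$ and a constant $C$ such that every holomorphic $f$ on $V$ with $\sup_{E'}|f|\le1$ has an entire extension bounded by $C$ on $\{\|z\|\le2\}$.
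\end{enumerate}
We write $\|p\|_U$ and $\|p\|_W$ for the suprema of $|p|$ over the unit balls of $U$ and $W$.

\begin{lemma}[Stability in every degree]\label{lem:key}
For each $a\in\Lambda$ there is $C$ such that $\|\partial_ap\|_U\le C^d\|p\|_W$ for every invariant real homogeneous polynomial $p$ of degree $d\ge1$.
\end{lemma}

\begin{proof}
If $\|p\|_W=0$, apply Lemma~\ref{lem:poly}. Assume $\|p\|_W>0$. Let $E$ be the intersection of $Z$ with the closed unit ball, and let $V$ be its Zariski closure in $\mathbb C^N$. Since $Z$ is a cone, $V$ is a complex cone containing $Z$. By invariance, $\sup_E|p|=\|p\|_W$.

Compact matrix groups are real algebraic, so $E$ is compact and semialgebraic. Let $V_i$ be an irreducible component of $V$, of complex dimension $r$. The semialgebraic set $E\cap V_i$ is Zariski dense in $V_i$, so it has real dimension $r$ \cite[Section~2.8]{BCR}. The real points of the singular locus of $V_i$ have smaller dimension. Hence $E\cap V_i$ contains an $r$-dimensional real-analytic submanifold of $\R^N$ consisting of regular points of $V_i$. In local holomorphic coordinates on $V_i$ this is an open piece of $\R^r\subseteq\mathbb C^r$, which is not pluripolar.

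Take $E'$ from (F2). Applying (F1) to each component gives $\sup_{E'}|p|\le C^d\|p\|_W$. So there is an entire function $F$ with $F=p$ on $V$ and $|F(z)|\le C^d\|p\|_W$ for $\|z\|\le2$. Its homogeneous part
\[
F_d(z)=\frac1{2\pi}\int_0^{2\pi}F(e^{i\theta}z)e^{-id\theta}\,d\theta
\]
obeys the same bound, and equals $p$ on the cone $V$. The real polynomial $q(x)=\int\operatorname{Re}F_d(Tx)\,dT$ is invariant and equals $p$ on $W$. Lemma~\ref{lem:poly} gives $\partial_ap=\partial_aq$ on $U$, and Cauchy's estimate gives $\|\partial_aq\|_U\le\|a\|\sup_{\|z\|\le2}|F_d(z)|$.
\end{proof}

For a polynomial $r$, let $\|r\|_{\ell^1}$ be the sum of the absolute values of its coefficients.

\begin{lemma}[Transfer of moments]\label{lem:transfer}
Let $a\in\Lambda$. For every $\alpha\in\mathbb N_0^m$ there is a homogeneous polynomial $r$ on $\R^{m+s}$ of degree $d=|\alpha|+1$ such that $\|r\|_{\ell^1}\le C^d$ and
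\[
\E\bigl[\langle a,X\rangle(A_IX)^\alpha\bigr]=\E\bigl[r(BX)\bigr]\qquad\text{for all }\mu\in\Pri .
\]
\end{lemma}

\begin{proof}
For a finite signed invariant measure $\lambda$ on $\X$, put
\[
p_\lambda(\xi)=\int\langle\xi,x\rangle^d\,d\lambda,\qquad
\vartheta(\lambda)=\int\langle a,x\rangle(A_Ix)^\alpha\,d\lambda,\qquad
v(\lambda)=\Bigl(\int(Bx)^\beta\,d\lambda\Bigr)_{|\beta|=d}.
\]
The polynomial $p_\lambda$ is invariant, and $d^{-1}\partial_ap_\lambda(\xi)=\int\langle a,x\rangle\langle\xi,x\rangle^{d-1}d\lambda$. Thus $\vartheta(\lambda)$ is a value, at rows of $A_I$, of the symmetric multilinear form associated with $d^{-1}\partial_ap_\lambda|_U$. By the polarization formula, the norm of this form is at most $e^{d-1}\|\partial_ap_\lambda\|_U$. Every vector in the unit ball of $W$ equals $B^\top t$ with $\|t\|_1\le C$, so the multinomial theorem gives $\|p_\lambda\|_W\le C^d\|v(\lambda)\|_\infty$. With Lemma~\ref{lem:key} we obtain
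\[
|\vartheta(\lambda)|\le C^d\|v(\lambda)\|_\infty .
\]
Hence $\vartheta$ factors through the linear map $v$. By the Hahn--Banach theorem, $\vartheta(\lambda)=\sum_\beta c_\beta v_\beta(\lambda)$ for all $\lambda$, with $\sum_\beta|c_\beta|\le C^d$. Take $r(z)=\sum_\beta c_\beta z^\beta$.
\end{proof}

We next collect standard facts about the noise. Fix $x_0\in\X$. Let $\nu$ be the law of $Y_I$ given $X=x_0$, and let $v_j$ be the variance of its $j$th entry. Let $\kappa(y\mid x)>0$ be the $\nu$-density of $Y_I$ given $X=x$, and put $\tau_j(x)=(A_I(x-x_0))_j/\sqrt{v_j}$.

\begin{lemma}[Gaussian and Poisson noise]\label{lem:noise}
Under Condition~\ref{cond:main} the following hold for all $x\in\X$ and all integers $d\ge1$.
\begin{enumerate}[label=(\roman*)]
\item For every polynomial $r$ on $\R^{m+s}$ of degree at most $d$ there is a polynomial $\tilde r$, independent of $x$, with $\E[\tilde r(Y)\mid X=x]=r(Bx)$ and $\E[\tilde r(Y)^2\mid X=x]\le C^d\,d!\,\|r\|_{\ell^1}^2$.
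\item There are orthonormal polynomials $e_\alpha\in L^2(\nu)$, $\alpha\in\mathbb N_0^m$, with $\kappa(\cdot\mid x)=\sum_\alpha\tau(x)^\alpha e_\alpha/\sqrt{\alpha!}$ in $L^2(\nu)$, uniformly in $x$.
\item $\kappa(y\mid x)\ge C^{-d}$ for $\|y\|_\infty\le d$, and $\mathbb P(\|Y_I\|_\infty>d\mid X=x)\le C^d/d!$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider one entry, with mean $z$ and variance $v$. In the Gaussian case let $u_k(y)=v^{k/2}\mathrm{He}_k(y/\sqrt v)$, with the Hermite polynomial $\mathrm{He}_k$. In the Poisson case let $u_k(y)=y(y-1)\cdots(y-k+1)$. In both cases $u_k$ has mean $z^k$ and second moment
\[
\sum_{j=0}^k\binom kj^2j!\,v^jz^{2(k-j)}\le k!\,(|z|+\sqrt v)^{2k}.
\]
Replacing each monomial of $r$ by the corresponding product of the $u_k$ gives (i), by independence and Minkowski's inequality.

Let $z_0$ be the mean at $x_0$ and $t=z-z_0$. The likelihood ratio of one entry is
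\[
\exp\bigl((t(y-z_0)-t^2/2)/v\bigr)\qquad\text{or}\qquad(1+t/z_0)^ye^{-t}.
\]
These are the generating functions of the Hermite and Charlier polynomials. Their product gives (ii), and convergence is uniform because $\sum_{|\alpha|=k}\tau^{2\alpha}/\alpha!=\|\tau\|^{2k}/k!$. The same formulas give the first part of (iii), since Poisson means are bounded away from zero on $\X$. The tail probability of one entry is at most $z^d/d!$ in the Poisson case and $Ce^{-d^2/C}$ in the Gaussian case, which gives the second part.
\end{proof}

\subsection{Measurement self-supervision}

For $\mu\in\Pri$ put $\rho(y)=\E[\kappa(y\mid X)]$ and $\eta(y)=\E[AX\,\kappa(y\mid X)]$. The law of $Y_I$ is $\rho\nu$, and the regression function $h_\mu(y)=\E[AX\mid Y_I=y]$ equals $\eta/\rho$. It is bounded by $R=\max_{x\in\X}\|Ax\|$. By Lemma~\ref{lem:noise}(ii), $\rho=\sum\rho_\alpha e_\alpha$ and $\eta=\sum\eta_\alpha e_\alpha$, where
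\begin{equation}\label{eq:coef}
\rho_\alpha=\frac{\E[\tau(X)^\alpha]}{\sqrt{\alpha!}},\qquad
\eta_\alpha=\frac{\E[AX\,\tau(X)^\alpha]}{\sqrt{\alpha!}},\qquad
\sum_{|\alpha|>d}\bigl(\rho_\alpha^2+\|\eta_\alpha\|^2\bigr)\le\frac{C^d}{d!}\quad(d\ge1).
\end{equation}
The last bound follows from Jensen's inequality. We measure learnability by the minimax excess risk
\[
\mathcal R_n=\inf_{\hat h}\ \sup_{\mu\in\Pri}\ \E\int\|\hat h-h_\mu\|^2\rho\,d\nu ,
\]
where $\hat h$ ranges over all estimators computed from $n$ independent copies of $Y$. The integral is the amount by which the supervised risk of $\hat h$ exceeds the smallest possible risk.

\begin{theorem}[Characterization of exact learning]\label{thm:main}
Under Condition~\ref{cond:main} the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item Tangential coverage holds.
\item There are polynomial maps $\psi_\alpha\colon\R^{m+s}\to\R^M$ such that, for every $\mu\in\Pri$ and every bounded measurable $g\colon\R^m\to\R^M$, the self-supervised risk
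\[
\mathcal L(g)=\E\|g(Y_I)\|^2-2\sum_\alpha\Bigl\langle\int g\,e_\alpha\,d\nu,\ \E\,\psi_\alpha(Y)\Bigr\rangle
\]
converges absolutely and equals $\E\|g(Y_I)-AX\|^2-\E\|AX\|^2$. In particular, $h_\mu=\argmin_g\mathcal L(g)$.
\item There is $C$ with $\mathcal R_n\le n^{-1+C/\log\log n}$ for all $n\ge3$.
\item Any two laws in $\Pri$ that induce the same law of $Y$ have the same regression function, $\nu$-almost everywhere.
\end{enumerate}
If these statements fail, then $\inf_n\mathcal R_n>0$.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} The function $\tau(x)^\alpha$ is a polynomial in $A_Ix$ of degree $|\alpha|$ and coefficient norm at most $C^{|\alpha|}$. Apply Lemma~\ref{lem:transfer} to each of its monomials and to each row of $A$. This writes each entry of $\sqrt{\alpha!}\,\eta_\alpha$ as $\E[r(BX)]$, where $r$ is independent of $\mu$, $\deg r\le|\alpha|+1$ and $\|r\|_{\ell^1}\le C^{|\alpha|+1}$. The number $\sqrt{\alpha!}\,\rho_\alpha$ has this form by definition. Since $|\alpha|!\le m^{|\alpha|}\alpha!$, Lemma~\ref{lem:noise}(i) yields polynomials $\phi_\alpha,\psi_\alpha$ with
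\begin{equation}\label{eq:unbiased}
\E\,\phi_\alpha(Y)=\rho_\alpha,\qquad
\E\,\psi_\alpha(Y)=\eta_\alpha,\qquad
\E\bigl[\phi_\alpha(Y)^2+\|\psi_\alpha(Y)\|^2\bigr]\le C^{|\alpha|+1}
\end{equation}
for all $\mu\in\Pri$. Now
\[
\E\langle g(Y_I),AX\rangle=\int\langle g,\eta\rangle\,d\nu=\sum_\alpha\Bigl\langle\int g\,e_\alpha\,d\nu,\ \eta_\alpha\Bigr\rangle ,
\]
and the series converges absolutely by the Bessel and Cauchy--Schwarz inequalities.

\emph{(a) implies (c).} Let $d$ be the least integer with $d!\ge n$, so that $d\le C\log n/\log\log n$. Denote sample means by a bar and set
\begin{equation}\label{eq:est}
\hat\rho=\sum_{|\alpha|\le d}\bar\phi_\alpha e_\alpha,\qquad
\hat\eta=\sum_{|\alpha|\le d}\bar\psi_\alpha e_\alpha .
\end{equation}
There are at most $(m+1)^d$ terms. For $\Delta=|\hat\rho-\rho|^2+\|\hat\eta-\eta\|^2$, the bounds \eqref{eq:coef} and \eqref{eq:unbiased} give
\begin{equation}\label{eq:l2}
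\E\int\Delta\,d\nu\le\frac{C^d}{n}+\frac{C^d}{d!}\le\frac{2C^d}{n}.
\end{equation}
Where $\hat\rho>0$, let $\hat h$ be the projection of $\hat\eta/\hat\rho$ onto the ball of radius $R$, and let $\hat h=0$ elsewhere. At points with $\hat\rho\ge\rho/2$,
\[
\|\hat h-h_\mu\|\le\frac{\|\hat\eta-\eta-(\hat\rho-\rho)h_\mu\|}{\hat\rho}\le\frac{2(1+R)\sqrt\Delta}{\rho}.
\]
At all other points, $\|\hat h-h_\mu\|\le2R\le4R\sqrt\Delta/\rho$. Hence $\|\hat h-h_\mu\|^2\rho\le C\Delta/\rho$ everywhere. We use this on $\{\|y\|_\infty\le d\}$, where $\rho\ge C^{-d}$ by Lemma~\ref{lem:noise}(iii), and use $\|\hat h-h_\mu\|\le2R$ on the complement. This gives
\[
\E\int\|\hat h-h_\mu\|^2\rho\,d\nu\le C^d\,\E\int\Delta\,d\nu+4R^2\,\frac{C^d}{d!}.
\]
By \eqref{eq:l2} and the choice of $d$, the right-hand side is at most $n^{-1+C/\log\log n}$.

\emph{(b) implies (d).} The functional $\mathcal L$ depends only on the law of $Y$, and its minimizer $h_\mu$ is unique up to $\nu$-null sets.

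\emph{(c) implies (d).} Suppose $\mu_+,\mu_-\in\Pri$ induce the same law of $Y$, and hence the same $\rho$, but have different regression functions $h_+,h_-$. Every estimator has the same distribution under both laws. Therefore
\[
\mathcal R_n\ge\tfrac14\int\|h_+-h_-\|^2\rho\,d\nu>0\qquad\text{for all }n .
\]
This contradicts (c), and also proves the last assertion of the theorem.

\emph{(d) implies (a).} Suppose a row $a$ of $A$ is not in $\Lambda$. By Lemma~\ref{lem:poly} there is an invariant polynomial $p$ that vanishes on $W$ while $\partial_ap$ does not vanish identically on $U$. Passing to a homogeneous part, we may assume that $p$ is homogeneous of degree $d$. Averaging a bump function over $\T$ gives a smooth invariant $\varphi\ge0$, $\varphi\ne0$, with support in the interior of $\X$. The function $f=(-1)^dp(\nabla)\varphi$ is invariant, and integration by parts gives
\begin{equation}\label{eq:ghost}
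\int e^{\langle\xi,x\rangle}f(x)\,dx=p(\xi)\Phi(\xi),\qquad
\Phi(\xi)=\int e^{\langle\xi,x\rangle}\varphi(x)\,dx>0 .
\end{equation}
Thus $f\ne0$ and $\int f=0$, so the positive and negative parts of $f$, divided by their common integral, define laws $\mu_\pm\in\Pri$. Since \eqref{eq:ghost} vanishes on $W$, they induce the same law of $BX$, and hence of $Y$. Differentiating \eqref{eq:ghost} gives
\[
\int\langle a,x\rangle e^{\langle\xi,x\rangle}f(x)\,dx=\partial_ap(\xi)\,\Phi(\xi)\qquad(\xi\in U),
\]
which is nonzero for some $\xi\in U$. For such $\xi$, the exponent $\langle\xi,x\rangle$ is an affine function of $\tau(x)$. Expanding the exponential shows that $\int\langle a,x\rangle\tau(x)^\alpha f(x)\,dx\ne0$ for some $\alpha$. By \eqref{eq:coef}, the two laws have the same $\rho$ and different $\eta$, so (d) fails.
\end{proof}

The function $f$ is an invariant version of the classical ghosts of tomography \cite{Natterer}. Estimating about $\log n/\log\log n$ moments with orthogonal polynomials is an established technique for mixture models \cite{WuYang}, and its link to posterior means appears in \cite{ZV}. Here the required moments involve unobserved directions. Lemma~\ref{lem:key} shows that whenever they are all determined, recovering those of degree $d$ costs only a factor $C^d=n^{o(1)}$. This is why no intermediate rates occur.

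\begin{corollary}[Arbitrary hypothesis classes]\label{cor:class}
Assume Condition~\ref{cond:main} and tangential coverage, and let $\mathcal L_n(g)=\int(\|g\|^2\hat\rho-2\langle g,\hat\eta\rangle)\,d\nu$. Uniformly in $\mu\in\Pri$,
\[
\E\sup_{\|g\|_\infty\le R}|\mathcal L_n(g)-\mathcal L(g)|\le n^{-1/2+o(1)} .
\]
Thus, in any class of maps bounded by $R$, a minimizer of $\mathcal L_n$ has expected supervised risk within $n^{-1/2+o(1)}$ of the infimum over that class.
\end{corollary}

\begin{proof}
We have $\mathcal L(g)=\int(\|g\|^2\rho-2\langle g,\eta\rangle)\,d\nu$. The supremum is therefore at most $(R^2+2R)\int\sqrt\Delta\,d\nu$, and \eqref{eq:l2} applies.
\end{proof}

\begin{proposition}[Supervised lower bound]\label{prop:lower}
Assume Condition~\ref{cond:main}, and that $h_\mu$ is not the same for all $\mu\in\Pri$. Then the minimax excess risk is at least $c/n$ for some $c>0$, even for estimators that observe $n$ copies of $(X,Y)$. Consequently, $\mathcal R_n=n^{-1+o(1)}$ under tangential coverage.
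\end{proposition}

\begin{proof}
Take $\mu_0,\mu_1$ with $h_0\ne h_1$. Let $\mu_t=(1-t)\mu_0+t\mu_1$, with input density $\rho_t$ and regression function $h_t$, and choose $t=\frac12+\frac1{4\sqrt n}$. Then
\[
h_t-h_{1/2}=\bigl(t-\tfrac12\bigr)\frac{\rho_0\rho_1}{\rho_t\rho_{1/2}}(h_1-h_0),\qquad
\tfrac12\rho_{1/2}\le\rho_t\le\tfrac32\rho_{1/2}.
\]
So $h_t$ and $h_{1/2}$ are at least $c/\sqrt n$ apart in $L^2(\rho_{1/2}\nu)$. Also $|d\mu_t/d\mu_{1/2}-1|\le1/(2\sqrt n)$. The two sample laws therefore have $\chi^2$-divergence at most $e^{1/4}-1$ and total variation distance below $1/2$. Le Cam's two-point bound \cite[Chapter~2]{Tsybakov} gives the claim.
\end{proof}

\subsection{Finite and continuous groups}

For a set $K\subseteq\T$ and a subspace $V$, write $KV=\sum_{T\in K}TV$. Define
\[
K_W=\{T\in\T:U\subseteq TW\},\qquad H=\{T\in\T:T\xi=\xi\text{ for all }\xi\in U\}.
\]
Thus $T\in K_W$ precisely when $A_ITx$ can be computed from $Bx$. The set $K_W$ contains every symmetry of $U$, but it need not be a group.

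\begin{theorem}[Finite groups]\label{thm:finite}
If $\T$ is finite, then $\Lambda=K_WW+\Fix(H)^\perp$.
\end{theorem}

\begin{proof}
For $\xi\in U$ let $K_\xi=\{T:\xi\in TW\}$. Clearly $K_\xi W\subseteq\Tan_\xi Z$. For $b\perp K_\xi W$, the polynomial
\[
q(x)=\langle b,x\rangle\prod_{T\notin K_\xi}\operatorname{dist}(x,TW)^2
\]
vanishes on $Z$, and $\nabla q(\xi)$ is a positive multiple of $b$. Hence $\Tan_\xi Z=K_\xi W$. For all $\xi\in U$ we have $K_\xi\supseteq K_W$ and $\T_\xi\supseteq H$. Both inclusions are equalities outside a finite union of proper subspaces of $U$. Intersecting over $\xi$ gives the formula.
\end{proof}

\begin{remark}[Limits of all methods]
For $T\in H$ we have $A_IT=A_I$, so $(Y_I,TX)\stackrel d=(Y_I,X)$. The component of $\E[X\mid Y_I]$ in $\Fix(H)^\perp$ is therefore zero. The other summand, $K_WW$, is the span that occurs in the rank condition of \cite{ES} when $A_I$ is viewed as a split of $B$. Theorems~\ref{thm:main} and~\ref{thm:finite} supply the converse to that condition. Without supervision, $W=U$ and $\Lambda=U+\Fix(H)^\perp$. So for a finite group and any operator, no method trained on $Y_I$ alone, equivariant imaging included, learns a nontrivial null-space component of $\E[X\mid Y_I]$ for all invariant laws.
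\end{remark}

For continuous groups, it is enough that a transformation belongs to $K_W$ infinitesimally.

\begin{proposition}[Infinitesimal coverage]\label{prop:lie}
Let $e^{tL}\in\T$ for all $t\in\R$, and suppose $L^jU\subseteq W$ for $0\le j<k$. Then $L^jW\subseteq\Lambda$ for $0\le j<k$.
\end{proposition}

\begin{proof}
Let $\xi\in U$, $w\in W$, and let the polynomial $q$ vanish on $Z$. The point $\gamma(t)=e^{tL}\sum_{j<k}(-tL)^j\xi/j!$ lies in the subspace $e^{tL}W\subseteq Z$, so $\langle\nabla q(\gamma(t)),e^{tL}w\rangle=0$. Since $\gamma(t)=\xi+O(t^k)$, we get $\langle\nabla q(\xi),e^{tL}w\rangle=O(t^k)$. Comparing Taylor coefficients gives $L^jw\in\Tan_\xi Z$ for $j<k$.
\end{proof}

\subsection{Self-supervised reconstruction with unknown noise}

The risk in Theorem~\ref{thm:main} uses the noise law. When transformed inputs can be read off the data, an ordinary least-squares loss suffices. In this subsection we drop Condition~\ref{cond:main} and assume only that $X$ is square-integrable. The construction combines the transport of supervision in \cite{ELIPPS} with the splitting of \cite{ES}, and reweights the targets by a dual frame.

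\begin{definition}[View]
Let $T$ be an invertible matrix. A \emph{view} for $T$ is a pair $(Y^T,V^T)$ of functions of $Y$, with $V^T$ square-integrable, such that
\[
(Y^T,TX)\stackrel d=(Y_I,X),\qquad\E[V^T\mid X,Y^T]=B_TX
\]
for a known matrix $B_T$.
\end{definition}

\begin{theorem}[Exact least-squares loss]\label{thm:views}
Let a view be given for each $T$ in a finite nonempty set $K$. Suppose the rows of $A$ lie in the span of the rows of the matrices $B_TT^{-1}$, and choose matrices $D_T$ with $|K|^{-1}\sum_{T\in K}D_TB_TT^{-1}=A$. Then, for every measurable $g$ with $g(Y_I)$ square-integrable,
\begin{equation}\label{eq:ls}
\frac1{|K|}\sum_{T\in K}\E\|g(Y^T)-D_TV^T\|^2=\E\|g(Y_I)-AX\|^2+\mathrm{const},
\end{equation}
where the constant is independent of $g$. The minimizer is $\E[AX\mid Y_I]$.
\end{theorem}

\begin{proof}
The two properties of a view give $\E\|g(Y^T)\|^2=\E\|g(Y_I)\|^2$ and
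\[
\E\langle g(Y^T),D_TV^T\rangle=\E\langle g(Y^T),D_TB_TT^{-1}(TX)\rangle=\E\langle g(Y_I),D_TB_TT^{-1}X\rangle .
\]
Expand the squares and average over $T\in K$.
\end{proof}

\begin{remark}[The theorem of \cite{ELIPPS} as a special case]
Under \eqref{eq:old}, regard the full measurement as the signal and take the identity as target matrix. This also covers nonlinear forward maps. Then $(TY_I,Y_S)$ is a view with $B_T=P_S$, and we may take $K=\T$ and $D_T=(|\T|/c)\,T^{-\top}P_S$. For equivariant $g$, the averaged cross term is $(|\T|/c)\,\E\langle P_Sg(Y_I),Y_S\rangle$, and \eqref{eq:old} gives $\E\|g(Y_I)\|^2=(|\T|/c)\,\E\|P_Sg(Y_I)\|^2$. So the left side of \eqref{eq:ls} is $|\T|/c$ times the masked risk of \cite{ELIPPS}, plus a constant.
\end{remark}

\begin{corollary}[Masks]\label{cor:masks}
Let $\T$ be a group of coordinate permutations, $A=\id$, $A_I=P_I$, $A_S=P_S$ and $J=I\cup S$. Tangential coverage holds if and only if
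\begin{equation}\label{eq:mask}
\bigcup_{T\in\T:\ I\subseteq T(J)}T(J)=\{1,\dots,N\}.
\end{equation}
Suppose \eqref{eq:mask} holds and $I\subseteq S$. Then a single loss of the form \eqref{eq:ls} is exact whenever $X$ is invariant, $X$ and $Y$ are square-integrable, and the measurements are conditionally independent given $X$, those of coordinate $j$ being drawn from a common kernel $Q(\cdot\mid X_j)$ with mean $X_j$. The kernel need not be known.
\end{corollary}

\begin{proof}
Let $\Gamma$ be the union in \eqref{eq:mask}, so that $K_WW=\R^\Gamma$. Since $HK_W=K_W$, the set $\Gamma$ is $H$-invariant. The indicator vector of its complement therefore lies in $\Fix(H)$, and is orthogonal to $\Lambda$ by Theorem~\ref{thm:finite}. This proves the equivalence.

For $T\in K_W$ and $i\in I$, let $Y^T_i$ be the measurement of coordinate $T^{-1}(i)$, taken from $Y_I$ if available and from $Y_S$ otherwise. Let $V^T$ consist of the unused entries of $Y_S$. This is a view. The coordinates selected by $B_TT^{-1}$ include $T(S)\setminus I$, and for $T=\id$ they include $I$. By \eqref{eq:mask} every coordinate occurs, so Theorem~\ref{thm:views} applies.
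\end{proof}

\subsection{Summary of the method}

Given an acquisition design, one first checks whether the rows of $A$ lie in $\Lambda$. For a finite group this is a rank computation. If the check fails, exact learning requires a different design or further assumptions on the signals. If it succeeds, the estimator built from \eqref{eq:est} attains the optimal exponent, and any bounded network class can be trained with $\mathcal L_n$. When enough views exist, the simpler loss \eqref{eq:ls} is available. At test time only $Y_I$ is needed.

\section{Supervision Designs}

In this section $A=\id$, and we ask how few supervision measurements give tangential coverage.

\subsection{Generic input operators}

Let $\T$ be a finite abelian group that permutes the $N$ coordinates freely, meaning that only the identity fixes a coordinate. Periodic shifts of signals or images are examples. Let $s^*(A_I)$ be the least $s$ for which some $A_S\in\R^{s\times N}$ gives tangential coverage.

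\begin{lemma}[Generic rank]\label{lem:rank}
Let $K_1,\dots,K_r\subseteq\T$. For Lebesgue almost all $u_1,\dots,u_r\in\R^N$, the vectors $Tu_j$ with $1\le j\le r$ and $T\in K_j$ span a space of dimension $\min\{N,\sum_j|K_j|\}$.
\end{lemma}

\begin{proof}
The minors of this family are real polynomials in the $u_j$, so it suffices to attain the rank with complex vectors. As the action is free, $\mathbb C^N$ has a basis $(b_\omega)$ indexed by $\Omega=\widehat\T\times\{1,\dots,N/|\T|\}$, with $Tb_{(\chi,i)}=\chi(T)b_{(\chi,i)}$ for each character $\chi$.

For $F\subseteq\Omega$, let $\operatorname{rk}_j(F)$ be the rank of the matrix $(\chi(T))_{(\chi,i)\in F,\,T\in K_j}$. This defines a matroid on $\Omega$. The character table is invertible, so some set $\Xi$ of $|K_j|$ characters has independent restrictions to $K_j$. All $N$ translates $\chi\Xi\times\{i\}$, indexed by $(\chi,i)\in\Omega$, are then independent, because translation only rescales columns. Each element of $\Omega$ lies in exactly $|K_j|$ of them. Averaging their intersections with $F$ gives $\operatorname{rk}_j(F)\ge|K_j||F|/N$.

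By the matroid union theorem \cite{Oxley}, the largest total size of disjoint sets $F_1,\dots,F_r$, with $F_j$ independent in the $j$th matroid, is
\[
\min_{F\subseteq\Omega}\Bigl(N-|F|+\sum_j\operatorname{rk}_j(F)\Bigr)\ge\min\Bigl\{N,\sum_j|K_j|\Bigr\}.
\]
For such sets put $u_j=\sum_{\omega\in F_j}b_\omega$. By independence, the vectors $Tu_j$, $T\in K_j$, span the same space as the $b_\omega$, $\omega\in F_j$. This attains the claimed rank.
\end{proof}

\begin{theorem}[Minimal supervision]\label{thm:min}
Let $1\le m\le N$. For almost every $A_I\in\R^{m\times N}$,
\begin{equation}\label{eq:min}
s^*(A_I)=\min_{K\subseteq\T,\ \id\in K}\left\{(|K|-1)m+\left\lceil\frac{\bigl(N-m|KK^{-1}|\bigr)_+}{|K|}\right\rceil\right\},
\end{equation}
where $KK^{-1}=\{T_1T_2^{-1}:T_1,T_2\in K\}$.
\end{theorem}

\begin{proof}
For almost every $A_I$, the group $H$ is trivial and, by Lemma~\ref{lem:rank}, $\dim KU=\min\{N,m|K|\}$ for all $K\subseteq\T$. By Theorem~\ref{thm:finite}, coverage then means $K_WW=\R^N$.

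Suppose $s$ rows give coverage, and let $K=K_W$, so that $K^{-1}U\subseteq W$. If $m|K|\ge N$, then $W=\R^N$ and $s\ge N-m$, which is the value of the bracket at $\{\id\}$. Otherwise $W=K^{-1}U\oplus V$ with $\dim V\le s-(|K|-1)m$, and
\[
N=\dim KW\le m|KK^{-1}|+|K|\dim V .
\]
So $s$ is at least the value of the bracket at $K$.

Conversely, fix $K\ni\id$ and let $v$ be the ceiling term in \eqref{eq:min}. By Lemma~\ref{lem:rank} and Fubini's theorem, for almost every $A_I$ there are $v$ vectors whose span $V$ satisfies $KK^{-1}U+KV=\R^N$. Let $A_S$ consist of these vectors and the rows of $A_IT$ for $T\in K\setminus\{\id\}$. Then $W=K^{-1}U+V$, so $K\subseteq K_W$ and $KW=\R^N$.
\end{proof}

\begin{corollary}[Square-root law]\label{cor:sqrt}
Let $\T$ be the group of cyclic shifts of $\R^N$, with $N\ge256$ and $64\le m\le N$. For almost every $A_I$, the number $s^*(A_I)$ is the least integer $s\ge0$ with $s(1+\lfloor s/m\rfloor)\ge N-m$. In particular,
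\[
\sqrt{Nm}\ \le\ m+s^*(A_I)\ \le\ \sqrt{Nm}+2m .
\]
\end{corollary}

\begin{proof}
Call this least integer $s_0$. If $|K|=k$, then $|KK^{-1}|\le k(k-1)+1$, so the bracket in \eqref{eq:min} is at least
\begin{equation}\label{eq:sidon}
\max\bigl\{(k-1)m,\ \lceil(N-m)/k\rceil\bigr\}.
\end{equation}
Equality holds if $K$ is a Sidon set, that is, if its nonzero differences are distinct. Every integer $s$ at least as large as \eqref{eq:sidon} satisfies $k\le1+\lfloor s/m\rfloor$ and $sk\ge N-m$. Hence $s^*\ge s_0$.

For the reverse inequality, note that $s_0\le m\lceil\sqrt{N/m}\rceil$. Thus $k=1+\lfloor s_0/m\rfloor$ satisfies $k\le\sqrt{N/m}+2\le\sqrt N/4$, and for this $k$ the value \eqref{eq:sidon} is at most $s_0$. It remains to find a Sidon set of size $k$ containing zero. For $k\ge2$, take an odd prime $q\in[k,2k]$. The integers $2qi+(i^2\bmod q)$, $0\le i<k$, have distinct nonzero differences \cite{ET}. These differences lie in $(-2q^2,2q^2)$ and remain distinct modulo $N\ge4q^2$. Hence $s^*=s_0$.

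The upper estimate follows from the bound on $s_0$ just used. The lower one follows from $(s_0+m)^2\ge s_0(s_0+m)+m^2\ge m(N-m)+m^2$.
\end{proof}

\begin{remark}[Comparison with invariant sampling]
An $r$-fold undersampled generic operator is thus learned exactly from training scans that are about $\sqrt r$-fold undersampled, and from no sparser ones. For $N=256^2$ and $m=N/64$, the minimum is $m+s^*=9088$, or $13.9\%$ of a full scan. By Lemma~\ref{lem:rank}, no nontrivial shift preserves a generic $U\ne\R^N$. With shifts, the hypotheses \eqref{eq:old} therefore leave only the trivial group and require fully sampled supervision.
\end{remark}

\subsection{Limited-angle tomography}

Take as signal a sinogram with $N_\theta$ equally spaced angles on the full circle. Rotations of the object shift the angle cyclically. Let $I$ consist of the projections $0,\dots,a-1$, where $1\le a<N_\theta$. Among rotations and reflections, only the identity and one reflection preserve $I$. With these symmetries, \eqref{eq:old} requires supervision on at least half of the sinogram.

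Let $k=\lceil\sqrt{N_\theta}\rceil$ and assume $a+k-1\le N_\theta$. We supervise on the two disjoint sets of angles
\[
S_1=\{a,\dots,a+k-2\},\qquad
S_2=\{a-1+jk\bmod N_\theta:\ 0\le j<\lceil N_\theta/k\rceil\}.
\]
This is the nested-array pattern known from covariance estimation \cite{Nested}. For $0\le t<k$, use the projections $t,\dots,t+a-1$, taken from $Y_I$ and $S_1$, as input, and the supervision data on $S_2$ as target. Under the noise model of Corollary~\ref{cor:masks}, these pairs are views. The sets $S_2-t$ cover all angles, so \eqref{eq:ls} is exact with at most $2k-1$ supervision projections. For $N_\theta=720$ this means $53$ projections, against the equivalent of $360$.

Conversely, suppose a design of whole projections satisfies \eqref{eq:mask} for the rotation group and has $b$ angles outside $I$. Unless $J$ contains all angles, it contains at most $b+1$ arcs of $a$ consecutive angles, so $|K_W|\le b+1$. Each $T(J)$ with $T\in K_W$ has exactly $b$ angles outside $I$. In either case $b(b+1)\ge N_\theta-a$. The square-root order is therefore optimal when a fixed fraction of the angles is missing.

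\subsection{Derivative samples and continuous shifts}\label{sec:derivative}

Let $N$ be odd, and identify $\R^N$ with the real trigonometric polynomials of degree at most $(N-1)/2$. Let $\T$ be the circle group of shifts, generated by $L=d/d\theta$. The input consists of the derivatives of orders $0,\dots,m-1$ at $\theta=0$, with $m\ge2$. The supervision consists of the next $k-1$ derivatives at $0$ and the values at $\lceil N/k\rceil$ other points. For $k=\lceil\sqrt N\rceil$ this gives $s\le2k-1$. Assume $m+s+2\le N$.

By trigonometric Hermite interpolation, up to $N$ functionals given by consecutive derivatives of orders $0,1,\dots$ at distinct points are linearly independent. By Proposition~\ref{prop:lie}, $\Lambda$ contains the derivatives of orders below $k$ at all supervision points, so $\Lambda=\R^N$. On the other hand, the functional $x\mapsto x'(\theta)$ is not in $W$ for any $\theta\ne0$, so $K_W=\{\id\}$. By Theorem~\ref{thm:finite}, every finite group of shifts, however fine, gives only $\Lambda=W$. Under the full circle group, $\E[X\mid Y_I]$ is thus learned at rate $n^{-1+o(1)}$, although the data contain no nontrivial shifted copy of the input to split off.

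\subsection{Scope of the results}

Theorem~\ref{thm:main} assumes bounded signals and known Gaussian or Poisson noise. It is Theorem~\ref{thm:views} that retains the generality of the noise in \cite{ELIPPS}. The rate holds for a fixed design as $n\to\infty$. Its constant is not explicit and may be very large in imaging dimensions, and we make no claim that \eqref{eq:est} is computationally efficient. The impossibility statements refer to the class of all invariant laws on $\X$, so they leave room for learning under additional structure such as low dimension \cite{Sensing}. We report no numerical experiments.

\section{Conclusion}

One geometric condition decides whether partial self-supervision and a compact symmetry group determine the conditional expectation. The condition requires neither invariant sampling nor a tight frame, and it treats measurement-domain and image-domain targets alike. Whenever it holds, self-supervised learning attains the same rate exponent as supervised learning. For finite groups it reduces to linear algebra, which yields the exact supervision budget of generic operators under free abelian actions.

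Three questions remain open: whether the factor $n^{o(1)}$ can be replaced by a power of $\log n$, how the constant of Lemma~\ref{lem:key} depends on the design, and what the minimal supervision is for generic operators under continuous groups.

\begin{thebibliography}{99}
\small
\bibitem{ELIPPS} B.~Walder, M.~Haltmeier, L.~Neumann, N.~Gruber and G.~Hwang. ELIPPS: Exact learning for inverse problems from partial self-supervision. arXiv:2609.23683, 2026.
\bibitem{N2N} J.~Lehtinen et al. Noise2Noise: Learning image restoration without clean data. \emph{ICML}, 2018.
\bibitem{Daras} G.~Daras et al. Ambient diffusion: Learning clean distributions from corrupted data. \emph{NeurIPS}, 2023.
\bibitem{Millard} C.~Millard and M.~Chiew. A theoretical framework for self-supervised MR image reconstruction using sub-sampling via variable density Noisier2Noise. \emph{IEEE Trans. Comput. Imaging} 9, 2023.
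\bibitem{Survey} J.~Tachella and M.~Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244, 2026.
\bibitem{EI} D.~Chen, J.~Tachella and M.~Davies. Equivariant imaging: Learning beyond the range space. \emph{ICCV}, 2021.
\bibitem{Sensing} J.~Tachella, D.~Chen and M.~Davies. Sensing theorems for unsupervised learning in linear inverse problems. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{ES} V.~Sechaud, J.~Scanvic, Q.~Barth\'elemy, P.~Abry and J.~Tachella. Equivariant splitting: Self-supervised learning from incomplete data. arXiv:2510.00929, 2025.
\bibitem{Balanov} A.~Balanov, T.~Bendory and D.~Edidin. Group-invariant moments under tomographic projections. arXiv:2604.08330, 2026.
\bibitem{Bandeira} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein. Estimation under group actions: Recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.} 66:236--319, 2023.
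\bibitem{Sadullaev} A.~Sadullaev. An estimate for polynomials on analytic sets. \emph{Math. USSR-Izv.} 20:493--502, 1983.
\bibitem{BLPW} T.~Bloom, N.~Levenberg, F.~Piazzon and F.~Wielonsky. Bernstein--Markov: A survey. arXiv:1512.00739, 2015.
\bibitem{GR} R.~C. Gunning and H.~Rossi. \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall, 1965.
\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{Natterer} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. SIAM, 2001.
\bibitem{WuYang} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48:1981--2007, 2020.
\bibitem{ZV} Y.~Zhang and S.~Volgushev. Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087, 2026.
\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
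\bibitem{Oxley} J.~Oxley. \emph{Matroid Theory}, second edition. Oxford University Press, 2011.
\bibitem{ET} P.~Erd\H{o}s and P.~Tur\'an. On a problem of Sidon in additive number theory, and on some related problems. \emph{J. London Math. Soc.} 16:212--215, 1941.
\bibitem{Nested} P.~Pal and P.~P. Vaidyanathan. Nested arrays: A novel approach to array processing with enhanced degrees of freedom. \emph{IEEE Trans. Signal Process.} 58:4167--4181, 2010.
\end{thebibliography}

\end{document}
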